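\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sh}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}

\title{Limits to the blessing of dimension for exact posteriors\\ in Bayesian factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian factor models with a fixed, known number $k$ of strong factors, the FABLE procedure of Chattopadhyay, Zhang and Dunson replaces the posterior of the covariance matrix by a spectral surrogate. Its entries are accurate to order $n^{-1/2}$ when the dimension $p$ satisfies $\sqrt n/p\to0$ and $\log p=o(n)$. We ask whether this guarantee extends to an exact posterior in the same regime. Consider priors under which the rows of the loadings matrix are i.i.d.\ given $h$ shared hyperparameters, with a fixed smooth family of row densities and a fixed, compactly supported hyperprior. For $k\ge2$ and $h<k$, we prove that every such prior has worst-case posterior error of order at least $\min(1,p/n)$, both in relative spectral norm and on a positive fraction of the entries. In the worst case, FABLE therefore approximates none of these posteriors, including the one under its own prior. For $h=0$, the bound holds in max-norm over a sufficiently large parameter class for every i.i.d.\ row prior that respects the variance bounds of the class, even a singular one chosen as a function of $n$ and $p$. The rate is attained when $p=o(n)$. The count is exact: a prior with $k$ hyperparameters matches the accuracy of FABLE, and for $k=1$ a log-uniform prior does so with none.
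\end{abstract}

\section{Introduction}

Factor models are a standard tool for inference on the covariance of $p$ variables from $n$ observations. They represent the covariance as $\Psi=\Lambda\Lambda^\T+\Sigma$, where $\Lambda$ has $k\ll p$ columns and $\Sigma$ is diagonal. A Bayesian analysis usually treats the variables symmetrically. The loadings and residual variance of each variable are drawn independently from a common law, which may depend on a few shared hyperparameters.

Sampling from the resulting posterior is expensive for large $p$. \citet{czd} avoid this cost with FABLE, which estimates the factors by principal components and then fits $p$ conjugate regressions. They show that its draws contract in relative spectral norm at rate $(\log n/n)^{1/2}+p^{-1/2}$. When $\sqrt n/p\to0$, they also obtain entrywise Gaussian limits on the $n^{-1/2}$ scale, from which they calibrate credible intervals. \citet{md} extend the approach to overfitted ranks. These theorems compare a surrogate with the true covariance. It is natural to try to strengthen them by showing that the surrogate is close to an exact posterior. That would also supply the theory of uncertainty quantification for Bayesian factor models that \citet{czd} call for in their discussion.

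Much of the contraction theory for exact posteriors concerns sparse loadings \citep{pati,ohn}. For dense loadings, the work closest to ours is that of \citet{ml}. They observe that independent priors can inflate the loadings when a column has at least $n$ nonzero entries. They prove that, for fixed data, the conditional posterior then escapes to infinity as the prior is made flat. This leaves open whether a well-chosen informative prior avoids the problem, and what happens for $\sqrt n\ll p\ll n$. Alternatives to independent priors include constraining the factors to be orthonormal \citep{ml}, giving each column a shared scale \citep{gd}, and placing a prior on the eigenstructure \citep{kl}. We know of no lower bound on how much dependence a prior must have.

This article gives such a bound for a fixed, known number of strong factors. We first consider smooth hierarchical priors with $h$ compactly supported hyperparameters, in the sense of Definition \ref{def:reg}. If $k\ge2$ and $h<k$, every such prior has worst-case posterior error of order at least $\min(1,p/n)$ once $p\ge C\sqrt n$. This is of larger order than $n^{-1/2}$ exactly when $\sqrt n/p\to0$. Thus the condition under which FABLE is calibrated also separates it, in the worst case, from all these posteriors. For $h=0$ we then remove all assumptions on the law of the loadings. The price is that we use the max-norm, enlarge the parameter class, and require the prior to respect the variance bounds of the class. Finally, when $\sqrt n/p\to0$ and $\log p=o(n)$, we show that $k$ hyperparameters suffice, that none are needed if $k=1$, and that the rate $p/n$ is attained if $p=o(n)$.

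Since the lower bounds cover whole classes of priors, they cannot rest on a formula for the posterior. We show instead that accuracy of the posterior forces the prior to be nearly invariant under linear maps of the loadings, and we then rule out this invariance. Deriving posterior lower bounds from comparisons of prior mass is an established idea \citep{castillo,bdpp}. Here the comparison is made along orbits of the general linear group, with a true parameter drawn from a deformed copy of the prior.

In Section \ref{sec:model}, we describe the model and the priors. In Section \ref{sec:theory}, we state the lower bounds, the matching upper bounds, and the consequences for uncertainty quantification. In Section \ref{sec:disc}, we discuss their scope. All proofs are in the Supplementary Material.

\section{Model and Priors}\label{sec:model}

\subsection{Overview}

The data matrix $Y\in\R^{n\times p}$, with columns $Y_j$, follows the model
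\begin{equation}\label{eq:model}
Y=M\Lambda^\T+Z\Sigma^{1/2},
\end{equation}
where $M\in\R^{n\times k}$ and $Z\in\R^{n\times p}$ have independent standard Gaussian entries, $\Lambda=[\lambda_1,\dots,\lambda_p]^\T$ and $\Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2)$. We write $L=\Lambda\Lambda^\T$, $\Psi=L+\Sigma$, $\theta_j=(\lambda_j,\sigma_j)$ and $\theta=(\theta_1,\dots,\theta_p)$. A $k\times k$ matrix $B$ acts on a point $z=(x,\sigma)$ by $Bz=(Bx,\sigma)$, and on $\theta$ row by row. The orthogonal group $O(k)$ leaves $\Psi$ unchanged.

For a proper prior $\Pi$ on $\theta$, the \emph{exact posterior} $\Pi(\cdot\mid Y)$ is the one given by Bayes' rule in \eqref{eq:model}. FABLE instead replaces $M$ by $\sqrt n\,U$, where $U$ holds the $k$ leading left singular vectors of $Y$. It starts from the i.i.d.\ row prior
\begin{equation}\label{eq:nig}
\lambda_j\mid\sigma_j^2\sim N_k(0,\tau^2\sigma_j^2I),\qquad \sigma_j^2\sim \mathrm{IG}(\gamma_0/2,\gamma_0\delta_0^2/2).
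\end{equation}
With $n_\tau=n+\tau^{-2}$ and $\mu_j=\sqrt n\,U^\T Y_j/n_\tau$, it draws, independently over $j$,
\begin{equation}\label{eq:fable}
\sigma_j^2\sim\frac{\gamma_0\delta_0^2+\|Y_j\|^2-n_\tau\|\mu_j\|^2}{\chi^2_{n+\gamma_0}},\qquad
\lambda_j\mid\sigma_j^2\sim N_k(\mu_j,\rho^2\sigma_j^2I/n_\tau),
\end{equation}
where $\rho\ge1$ is a coverage correction.

\subsection{Priors with Shared Hyperparameters}

Let $\K=\{(x,\sigma):1/2\le\|x\|\le2,\ 1/2\le\sigma\le2\}$.

\begin{definition}\label{def:reg}
A prior is \emph{regular with $h$ hyperparameters} if $\Pi=\int\pi_t^{\otimes p}\,\pi_{\rm hyp}(dt)$, where the following hold.
\begin{enumerate}
\item[(i)] The probability measures $\pi_t$ and $\pi_{\rm hyp}$ do not depend on $n$ or $p$, and $\pi_{\rm hyp}$ has compact support $\mathcal T\subset\R^h$.
\item[(ii)] On $\K$, each $\pi_t$ has a Lebesgue density $e^{\ell_t}$, and $t\mapsto\ell_t$ is Lipschitz from $\mathcal T$ to $C^2(\K)$.
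\end{enumerate}
\end{definition}

Nothing is assumed about $\pi_t$ outside $\K$, and the hyperparameters need not be scales. The prior \eqref{eq:nig} is regular with $h=0$. It is regular with $h=1$ if $\tau^2$ has a hyperprior on a compact subset of $(0,\infty)$.

Our upper bounds use three regular priors. In each, $b\ge2$ is fixed and the $\sigma_j$ are i.i.d.\ uniform on $[1/b,b]$, independently of $\Lambda$.
\begin{itemize}
\item Under $\Pi_{\rm iid}$, the $\lambda_j$ are i.i.d.\ $N_k(0,I)$. Here $h=0$.
\item Under $\Pi_{\log}$, defined for $k=1$, the $\lambda_j$ are i.i.d.\ with density proportional to $1/|\lambda|$ on $1/(4b)\le|\lambda|\le4b$. Here $h=0$.
\item Under $\Pi_{\rm col}$, the $\lambda_j$ are i.i.d.\ $N_k(0,\diag(t))$ given $t$. The vector $t$ lists the eigenvalues of a symmetric matrix $\Gamma$ with density proportional to $(\det\Gamma)^{-(k+1)/2}$ on $I/(4kb^2)\preceq\Gamma\preceq4kb^2I$. Here $h=k$. This is a version of the column scaling of \citet{gd}.
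\end{itemize}

\subsection{A Heuristic Count}

Write $M=\sqrt n\,UG^{1/2}$, where $G=M^\T M/n$ and $U^\T U=I$, and put $\Xi=\Lambda G^{1/2}$. Under \eqref{eq:model}, $U$ and $G$ are independent, and the likelihood depends only on $(U,\Xi,\Sigma)$. Suppose that $\Lambda$ has prior density $q$ and is independent of $\Sigma$. Then the posterior density of $G$ given $(U,\Xi,\Sigma)$ is proportional to
\begin{equation}\label{eq:G}
w_n(G)\times(\det G)^{-p/2}\,q(\Xi G^{-1/2}),
\end{equation}
where $w_d$ is the density of $n^{-1}$ times a $\mathrm{Wishart}_k(d,I)$ matrix. Conditional laws of this kind underlie the group moves of \citet{ls}.

The logarithm of the first factor has curvature of order $n$. The logarithm of the second typically has slope of order $p$, unless the prior is nearly invariant under linear maps. Hence $G$ is displaced by about $p/n$. Invariance requires that all $k^2$ directions of a linear map be absorbed. The symmetries of an elliptical row density absorb $k(k-1)/2$ of them, and rotations of $\Lambda$ absorb another $k(k-1)/2$. This leaves $k$ for the hyperparameters. The case $k=1$ is exceptional because $d\lambda/|\lambda|$ is invariant under every invertible linear map.

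\section{Theoretical Results}\label{sec:theory}

\subsection{Setup and Assumptions}

Throughout, $k$ is fixed and known. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $s_k(\cdot)$ for the $k$th singular value. For $b\ge2$, let
\[
\Theta(b)=\Big\{\theta:\ \|\lambda_j\|,\sigma_j\in[1/b,b]\text{ for all }j,\quad \Lambda^\T\Lambda\succeq\frac{p}{kb^2}I\Big\}.
\]
A sequence of parameters satisfies the assumptions of \citet{czd} on loadings and variances exactly when it eventually lies in some $\Theta(b)$. A subscript $0$ marks true values. We let $\PP_0$ be the joint law of the data and one posterior draw, so that $\PP_0(\theta\in\cdot)=E_0\Pi(\cdot\mid Y)$. Finally, put
\[
r_n=\min(1,p/n).
\]
The lower bounds are non-asymptotic. The remaining results use the regime in which FABLE is known to be calibrated.

\begin{assumption}\label{as:dim}
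As $n\to\infty$, $\sqrt n/p\to0$ and $\log p=o(n)$.
\end{assumption}

\begin{assumption}\label{as:hyp}
The quantities $\tau^2,\gamma_0,\delta_0^2,\rho$ in \eqref{eq:fable} do not depend on $n$.
\end{assumption}

\subsection{Posterior Contraction Rates}

\begin{theorem}\label{thm:reg}
Let $k\ge2$, and let $\Pi$ be regular with $h<k$ hyperparameters. There are $c,C>0$, depending only on $k$ and the prior, such that whenever $n\ge C$ and $p\ge C\sqrt n$, some $\theta_0\in\Theta(2)$ has the following properties.
\begin{enumerate}
\item[(a)] With $\PP_0$-probability at least $1-C\exp(-cnr_n^2)$, at least $cp^2$ off-diagonal entries of $\Psi-\Psi_0$ exceed $cr_n$ in absolute value, and
\[
\frac{\|L-L_0\|}{\|L_0\|}\ge cr_n,\qquad\frac{\|\Psi-\Psi_0\|}{\|\Psi_0\|}\ge cr_n.
\]
\item[(b)] There are non-random disjoint sets $\mathcal I,\mathcal J$ of $k$ indices each such that
\[
\PP_0\big\{\|(\Psi-\Psi_0)_{\mathcal I\mathcal J}\|_\infty\le cr_n\big\}\le C/(nr_n^2).
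\]
\end{enumerate}
\end{theorem}

In particular, none of these posteriors is consistent over $\Theta(2)$ unless $p/n\to0$. The class $\Theta(2)$ is fixed in advance, so the conclusion applies to priors designed with full knowledge of it. The proof is in Section \ref{pf:reg}.

One might hope to escape the bound with an irregular prior, such as one that becomes vague or sparse as $p$ grows, or one supported on a fine lattice. For i.i.d.\ rows, the next result excludes this in the max-norm.

\begin{theorem}\label{thm:all}
For every $k\ge2$ there is $b_k$ with the following property. For each $b\ge b_k$ there are $c,C>0$, depending only on $k$ and $b$, such that for all $n\ge1$ and $p\ge C$,
\[
\sup_{\pi}\ \inf_{\theta_0\in\Theta(b)}\ \PP_0\big\{\|\Psi-\Psi_0\|_\infty\le cr_n\big\}\le\exp(-cnr_n^2).
\]
Here the prior is $\Pi=\pi^{\otimes p}$, and the supremum is over all probability measures $\pi$ on $\R^k\times[1/b,b]$.
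\end{theorem}

The proof is in Section \ref{pf:all}. We next show that these bounds are sharp.

\begin{theorem}\label{thm:up}
Suppose Assumptions \ref{as:dim} and \ref{as:hyp} hold, and let $\theta_0\in\Theta(b)$ for a fixed $b$. A draw of $\Psi$ satisfies
\[
\frac{\|\Psi-\Psi_0\|}{\|\Psi_0\|}=O_P\Big(\frac1{\sqrt n}+a_n\Big),\qquad
\|\Psi-\Psi_0\|_\infty=O_P\Big(\sqrt{\frac{\log p}{n}}+a_n\Big)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] FABLE, with $a_n=0$;
\item[(b)] the exact posterior under $\Pi_{\rm col}$, or under $\Pi_{\log}$ when $k=1$, with $a_n=0$;
\item[(c)] the exact posterior under $\Pi_{\rm iid}$ when $p=o(n)$, with $a_n=p/n$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{as:dim}, the least number of hyperparameters with which a regular prior attains the rate $n^{-1/2}$ over $\Theta(b)$ is therefore
\[
h^*(k)=\begin{cases}0,&k=1,\\ k,&k\ge2.\end{cases}
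\]
With fewer hyperparameters and $p=o(n)$, the best spectral rate is exactly $p/n$. Part (c) also shows that Theorem \ref{thm:all} is sharp when $\sqrt{n\log n}\le p=o(n)$. Part (a) is included for comparison and uses expansions of the kind introduced by \citet{bai}.

\subsection{Uncertainty Quantification}

For $u\ne v$, let $T_{uv}=\mu_u^\T\mu_v$ and
\[
\mathcal S_{0,uv}^2=\sigma_{0v}^2\|\lambda_{0u}\|^2+\sigma_{0u}^2\|\lambda_{0v}\|^2+\|\lambda_{0u}\|^2\|\lambda_{0v}\|^2+(\lambda_{0u}^\T\lambda_{0v})^2.
\]
Under the hypotheses of Theorem \ref{thm:up}, \citet[Theorem 3.9]{czd} show that $\sqrt n(T_{uv}-\Psi_{0,uv})/\mathcal S_{0,uv}$ converges in law to $N(0,1)$. The Gaussian law with mean $T_{uv}$ and variance $\mathcal S^2_{0,uv}/n$ is thus calibrated, and it is the law that their correction $\rho$ targets for this entry.

\begin{theorem}\label{thm:uq}
Suppose Assumptions \ref{as:dim} and \ref{as:hyp} hold.
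\begin{enumerate}
\item[(a)] Let $k\ge2$, and let $\Pi$ be regular with $h<k$. For the parameters and index sets of Theorem \ref{thm:reg}, the total variation distance between the laws of $\Psi_{\mathcal I\mathcal J}$ under FABLE and under the exact posterior tends to one in probability.
\item[(b)] Let $\Pi=\Pi_{\rm col}$, or let $k=1$ and $\Pi=\Pi_{\log}$. For $\theta_0\in\Theta(b)$ and fixed $u\ne v$,
\[
\sup_{x\in\R}\Big|\Pi\Big\{\frac{\sqrt n(\Psi_{uv}-T_{uv})}{\mathcal S_{0,uv}}\le x\ \Big|\ Y\Big\}-\Phi(x)\Big|\to0
\]
in probability, where $\Phi$ is the standard Gaussian distribution function.
\end{enumerate}
\end{theorem}

Part (a) concerns a submatrix of fixed size and holds for every fixed $\rho$. By part (b), equal-tailed intervals for off-diagonal entries under $\Pi_{\rm col}$ and $\Pi_{\log}$ have asymptotically nominal coverage without any correction. Theorems \ref{thm:up} and \ref{thm:uq} are proved in Section \ref{pf:up}.

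\section{Discussion}\label{sec:disc}

For $k\ge2$, the guarantees of \citet{czd} cannot be strengthened to say that FABLE approximates the exact posterior under \eqref{eq:nig} throughout their parameter class. The same is true of any other regular prior with fewer than $k$ hyperparameters. Their frequentist conclusions are unaffected. Indeed, in the worst case FABLE is more accurate than the posterior it replaces, because pre-estimation fixes $M^\T M=nI$ and so removes the displacement in \eqref{eq:G}.

Our lower bounds are worst-case statements, and a given prior may perform well at particular parameters. They do not cover empirical Bayes plug-in priors, rows with different prior laws, or priors with more than $k$ columns such as that of \citet{bd}. For $0<h<k$ we have assumed a fixed smooth family and a compactly supported hyperprior. We leave open how far these conditions can be weakened, and whether Theorem \ref{thm:all} holds in spectral norm.

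\newpage
\appendix
\section*{Supplementary Material}

Sections \ref{pf:reg} and \ref{pf:all} prove the two lower bounds. Section \ref{pf:up} proves Theorems \ref{thm:up} and \ref{thm:uq}, and Section \ref{pf:lem} contains the supporting lemmas. Constants $c,C$ may change from line to line. We write $e_1,\dots,e_k$ for the standard basis, $dO$ for Haar probability measure on $O(k)$, and $\pol(A)$ for the orthogonal factor in the polar decomposition of $A$.

\section{Proof of Theorem \ref{thm:reg}}\label{pf:reg}

\subsection{Proof Strategy}

We first find a configuration of rows whose prior mass changes exponentially in $p$ under a linear map. Some step of size $\delta$ along this map then lowers the mass by a factor $e^{-cp\delta}$, while its likelihood ratio has second moment at most $e^{Cn\delta^2}$. We place the truth at the end with lower mass. If $\delta$ is a small multiple of $r_n$, the likelihood cannot make up the deficit.

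\subsection{Failure of Invariance}

Let $\mathcal F=\{z\mapsto\ell_t(Oz):t\in\mathcal T,\ O\in O(k)\}$, a compact subset of $C^2(\K)$. Put
\[
\K_0=\{(x,\sigma):\|x\|,\sigma\in[2/3,3/2]\},\qquad \mathcal U=\{B:\|B-I\|<1/(40k)\}.
\]
Call a finitely supported probability measure $\nu=\sum_i\nu_i\delta_{z_i}$ on $\K_0$ \emph{admissible} if $\nu_1>3/5$, and if $z_i=(e_i,1)$ and $\nu_i>1/(3k)$ for $i\le k$. Define
\[
\mathcal V(\nu,B)=\max_{f\in\mathcal F}\ \sum_i\nu_i\{f(Bz_i)+\log\det B\}.
\]

\begin{lemma}\label{lem:geom}
If $k\ge2$ and $h<k$, then $\mathcal V(\nu,\cdot)$ is non-constant on $\mathcal U$ for some admissible $\nu$.
\end{lemma}

\begin{proof}
Suppose not.

\emph{Step 1: $\mathcal F$ contains a local orbit.} Extend $z_1,\dots,z_k$ to a dense sequence in $\K_0$ and consider weights on its first $m$ points. Extended by homogeneity, $\mathcal V(\cdot,B)$ is a convex function on an open cone of weights, and it is the same function for all $B\in\mathcal U$. Choose an admissible $\nu^m$ at which it is differentiable, and let $f^m_B$ attain $\mathcal V(\nu^m,B)$. The vector $(f^m_B(Bz_i)+\log\det B)_{i\le m}$ is a subgradient at $\nu^m$, so it does not depend on $B$. Moreover, $B\mapsto\int f_I^m(Bz)\,d\nu^m+\log\det B$ is maximal at $B=I$, so its derivative vanishes there.

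Pass to a subsequence along which $f_I^m\to f$ in $C^2$ and $\nu^m\to\nu$ weakly. Write $g=\nabla_xf$. Then
\begin{equation}\label{eq:foc}
\int g(z)x^\T\,d\nu(z)=-I,\qquad \nu\{(e_1,1)\}\ge3/5.
\end{equation}
For each $B\in\mathcal U$, a further subsequence gives $f_B\in\mathcal F$ with
\begin{equation}\label{eq:orb}
f_B(Bz)+\log\det B=f(z),\qquad z\in\K_0.
\end{equation}

\emph{Step 2: $f$ has many symmetries.} Let
\[
\mathfrak g=\{N\in\R^{k\times k}:\ g(z)^\T Nx+\tr N=0\text{ for all }z\in\K_0\},\qquad d=k^2-\dim\mathfrak g.
\]
Choose interior points $z^1,\dots,z^d$ of $\K_0$ at which these linear conditions are independent. The map $B\mapsto(f(B^{-1}z^i)-\log\det B)_{i\le d}$ is a submersion at $I$, so it sends each neighborhood of $I$ onto a set with interior in $\R^d$. By \eqref{eq:orb}, for $B$ near $I$ its value is $(f_B(z^i))_{i\le d}$, which lies in a Lipschitz image of $\mathcal T\times O(k)$. Comparing Hausdorff dimensions gives $d\le h+k(k-1)/2$. Since $h<k$,
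\begin{equation}\label{eq:dimg}
\dim\mathfrak g\ge k(k-1)/2+1.
\end{equation}

\emph{Step 3: the symmetries are transitive.} Let $\mathfrak g_0$ consist of the traceless matrices in $\mathfrak g$, and put $\chi(z)=g(z)^\T x$. By \eqref{eq:foc}, $\int\chi\,d\nu=-k$. Take any point of $\K_0$ at which $\chi\ne0$, and let $x_1$ and $g_1$ be the values of $x$ and $g$ there. The determinant of
\[
\int gx^\T d\nu+s\,g_1x_1^\T=-I+s\,g_1x_1^\T
\]
is non-constant in $s$. By the integral form of the Cauchy--Binet formula, there are $k-1$ further points of $\K_0$ such that both $x_1,\dots,x_k$ and $g_1,\dots,g_k$ are bases.

Differentiating the identity that defines $\mathfrak g$ gives
\begin{equation}\label{eq:diff}
N^\T g+(\nabla_x^2f)Nx=0\qquad\text{on }\K_0,\quad N\in\mathfrak g.
\end{equation}
Thus $Nx_i=0$ implies $N^\T g_i=0$. If $N\in\mathfrak g_0$ annihilates $x_1,\dots,x_{l-1}$, it follows that $Nx_l$ is orthogonal to $g_1,\dots,g_l$. Hence
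\[
\dim\mathfrak g_0\le\sum_{l=1}^k(k-l)=k(k-1)/2,
\]
and equality forces $\mathfrak g_0x_1=g_1^\perp$. By \eqref{eq:dimg}, equality holds and $\mathfrak g$ contains a matrix $N_1$ of trace one. Since $g_1^\T N_1x_1=-1$, we conclude that $\mathfrak gx=\R^k$ wherever $\chi\ne0$.

\emph{Step 4: identification of $f$.} The inner product of \eqref{eq:diff} with $x$ gives $(Nx)^\T\nabla_x\chi=0$ for $N\in\mathfrak g$. By Step 3, $\nabla_x(\chi^2)=0$ on $\K_0$. The shell $2/3\le\|x\|\le3/2$ is connected because $k\ge2$, so $\chi=\chi(\sigma)$.

Fix $\sigma$ with $\chi(\sigma)\ne0$. Then $x\mapsto\exp\{f(x,\sigma)/\chi(\sigma)\}$ extends to a positive function on $\R^k\setminus\{0\}$ that is homogeneous of degree one and invariant under $\exp(\mathfrak g_0)$. The linear maps preserving this function form a compact group, so they preserve a positive definite form $x^\T Qx$. Comparing dimensions gives $\mathfrak g_0=\{N:QN\text{ is skew-symmetric}\}$. At every point of $\K_0$, $g$ is therefore orthogonal to $\mathfrak g_0x=(Qx)^\perp$, and so
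\[
g(x,\sigma)=\chi(\sigma)\,Qx/(x^\T Qx).
\]
The identity $g^\T N_1x=-1$ shows that $\chi$ does not depend on $\sigma$, whence $\chi=-k$. Now \eqref{eq:foc} becomes the estimating equation of \citet{tyler},
\[
k\int uu^\T d\nu=I,\qquad u=Q^{1/2}x/\|Q^{1/2}x\|.
\]
It forces every atom of $\nu$ to have mass at most $1/k\le1/2$, contradicting \eqref{eq:foc}.
\end{proof}

\subsection{Proof of Parts (a) and (b)}

Applying an independent Haar rotation to $\theta$ changes neither the prior nor the posterior of $(L,\Sigma)$. We do so, and again call the prior $\Pi$. It is then a mixture of i.i.d.\ laws whose densities on $\K$ are $e^f$, $f\in\mathcal F$.

\emph{Step 1: a small deformation that loses prior mass.} Take $\nu$ from Lemma \ref{lem:geom}. Divide the rows into groups of sizes $\nu_ip+O(1)$, and let $i(j)$ be the group of row $j$. For a constant $0<a<1/(40k)$ and $B\in\mathcal U$, set
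\[
\phi_i(z)=(1-\|z-z_i\|/a)_+^2,\qquad W_B(\theta)=\prod_{j}\phi_{i(j)}(B^{-1}\theta_j),\qquad \mathcal Z(B)=\int W_B\,d\Pi.
\]
If $W_B(\theta)>0$, the loadings in group $i\le k$ are within $1/(19k)$ of $e_i$, and $\theta\in\Theta(2)$ for large $p$. Uniformly in $f$ and $B$,
\begin{equation}\label{eq:row}
\int\phi_i(B^{-1}z)e^{f(z)}dz=\exp\{f(Bz_i)+\log\det B+O(a)\}\int\phi_1(z)\,dz.
\end{equation}
By Laplace's principle, $p^{-1}\log\mathcal Z(B)$ converges to $\mathcal V(\nu,B)+\log\int\phi_1+O(a)$. Fix $a$ small enough. Lemma \ref{lem:geom} then gives $B_0,B_1\in\mathcal U$ and $c_1>0$ with $\mathcal Z(B_1)\le e^{-2c_1p}\mathcal Z(B_0)$ for large $p$.

Let $\delta=c_0r_n$ and $\eps=c_2\delta$, where $c_0,c_2<1/10$ will be chosen small. The constants in Steps 1--4 do not depend on $c_0$ or $c_2$. By enlarging $C$ in the theorem, we may take $n\eps^2$ larger than any given constant. Divide the segment from $B_0$ to $B_1$ into $\lceil1/\delta\rceil$ equal parts. Some consecutive points $B,B'$ satisfy $\mathcal Z(B')\le e^{-c_1p\delta}\mathcal Z(B)$. Put $H=B'B^{-1}$. Then $\|H-I\|\le\delta$ and $W_B(\theta)=W_{B'}(H\theta)$.

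Let $W^+(\theta)=\prod_j\{\phi_{i(j)}(B'^{-1}\theta_j)+\eps\}$. The integrals \eqref{eq:row} are bounded away from zero, so
\begin{equation}\label{eq:mass}
\mathcal Z(B)\ge e^{-Cp},\qquad \int W^+d\Pi\le e^{Cp\eps}\mathcal Z(B')\le e^{Cp\eps-c_1p\delta}\mathcal Z(B).
\end{equation}

\emph{Step 2: change of measure.} Choose disjoint sets $J_1,\dots,J_{2k}$ of $m=\lfloor p/(7k)\rfloor$ rows each, with $J_i$ and $J_{k+i}$ in group $i$. A \emph{block} is a choice of one index $u_i$ from each $J_i$. For a pair $(\theta,\theta')$, call the block \emph{accurate} if all entries $(u_i,u_{k+l})$, $i,l\le k$, of $\Psi(\theta')-\Psi(H\theta)$ are at most $\eps$ in absolute value.

Under $\PP$, draw $\theta\sim\Pi$, draw $Y$ from the model with parameter $\theta$, and draw $\theta'\sim\Pi(\cdot\mid Y)$. Let $\PP_1$ have density $W_B(\theta)/\mathcal Z(B)$ with respect to $\PP$. Define $\PP_2$ like $\PP_1$, except that $Y$ is drawn with parameter $H\theta$.

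Let $\mathcal E$ and $C_1$ be as in Lemma \ref{lem:orbit}. The density of $\PP_1$ is at most $e^{Cp}$ and vanishes off $\Theta(2)$, and $M$ is standard Gaussian under $\PP_1$. Taking $\kappa$ large in that lemma, we obtain
\begin{equation}\label{eq:Ec}
\PP_1(\mathcal E^c)\le Ce^{-p}+Ce^{-cn}.
\end{equation}
Put $\beta=C_1p/(mn\eps^2)$, which we may assume is at most $1/2$. Let $\mathcal A$ be the event that the fraction of accurate blocks exceeds $\beta$. By Lemma \ref{lem:chi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\PP_2(\mathcal A)^2\le e^{3kn\delta^2}\PP_1(\mathcal A).
\end{equation}

\emph{Step 3: a deterministic comparison.} Suppose that $W_B(\theta)>0$ and $(\theta,\theta')\in\mathcal A\cap\mathcal E$. Let $A$ be any matrix witnessing $\mathcal E$, and put $F=HA$. At most $C_1p/(n\eps^2)$ rows have $\Delta_j(A)>\eps$, and they meet at most a fraction $\beta$ of the blocks. Some accurate block avoids them.

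Let $X_1,X_2$ have as columns the vectors $H\lambda_j$ from the two halves of this block. Let $X_1',X_2'$ hold the corresponding $\lambda_j'$. Then $\|X_l-I\|\le1/10$ and
\[
FX_l'=X_l+O(\eps),\qquad X_1'^\T X_2'=X_1^\T X_2+O(\eps).
\]
The first relation shows that $F$ is invertible. The second then gives $(FF^\T)^{-1}=I+O(\eps)$. Hence $O'=\pol(F)$ satisfies $\|F-O'\|\le C\eps$.

Put $d_j=\min(\|H\theta_j-O'\theta_j'\|,1)$. We have $d_j\le C\{\min(\Delta_j(A),1)+\eps\}$, so $\sum_jd_j^2\le Cp\eps^2$. Each $\phi_i^{1/2}$ is bounded and Lipschitz, and $(y^{1/2}+s)^2\le(y+\eps)(1+s^2/\eps)$ for $y,s\ge0$. Multiplying this inequality over the rows yields
\begin{equation}\label{eq:det}
W_B(\theta)=W_{B'}(H\theta)\le e^{Cp\eps}\,W^+(\pol(HA)\theta').
\end{equation}

\emph{Step 4: averaging over rotations.} Fix $(\theta,\theta')\in\mathcal E$ with witness $A$. For each orthogonal $O$, the pair $(O\theta,\theta')$ lies in $\mathcal E$ with witness $OA$. We claim that
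\begin{equation}\label{eq:haar}
\int W_B(O\theta)\,1_{\mathcal A}(O\theta,\theta')\,dO\le2e^{Cp\eps}\int W^+(O\theta')\,dO.
\end{equation}
If the integrand on the left is not identically zero, Step 3 shows that $A$ is within $C\delta$ of an orthogonal matrix $A_0$. The map $O\mapsto\pol(HOA)$ is then within $C\delta$ of $O\mapsto OA_0$ in the $C^1$ norm. For small $c_0$ it is a diffeomorphism of $O(k)$ with Jacobian at least $1/2$. So \eqref{eq:haar} follows from \eqref{eq:det} by a change of variables.

Under $\PP$, the law of $(\theta,\theta')$ is invariant under separate rotations of its two components, and $\theta'\sim\Pi$. Integrating \eqref{eq:haar} over $\mathcal E$ and using \eqref{eq:mass} gives, for small $c_2$,
\[
\PP_1(\mathcal A\cap\mathcal E)\le2e^{Cp\eps-c_1p\delta}\le2e^{-c_1p\delta/2}.
\]

\emph{Step 5: conclusion.} We have $n\delta^2\le c_0p\delta$ and $n\delta^2\le c_0^2\min(n,p)$. For small $c_0$, the last display, \eqref{eq:Ec} and \eqref{eq:cs} give $\PP_2(\mathcal A)\le Ce^{-cnr_n^2}$. The same bound holds conditionally on some $\theta$ with $W_B(\theta)>0$. Take $\theta_0=H\theta\in\Theta(2)$.

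Off $\mathcal A$, at least half of the blocks are inaccurate. Consider the submatrix of $\Psi-\Psi_0$ with rows $\bigcup_{i\le k}J_i$ and columns $\bigcup_{i>k}J_i$. Each of its entries belongs to a fraction $m^{-2}$ of the blocks, so at least $m^2/2$ entries exceed $\eps$ in absolute value. It is also a submatrix of $L-L_0$ and so has rank at most $2k$. Its spectral norm is therefore at least $m\eps/(2\sqrt k)$. Since $\|L_0\|\le\|\Psi_0\|\le8p$, part (a) follows.

Averaged over blocks, the $\PP_0$-probability of being accurate is at most $\beta+Ce^{-cnr_n^2}\le C/(nr_n^2)$. Some block satisfies this bound, which proves part (b). \qed

\section{Proof of Theorem \ref{thm:all}}\label{pf:all}

\subsection{Proof Strategy}

We argue by contradiction. An accurate posterior lets us move sets of loadings by a linear map, up to a rotation, at a bounded cost in prior mass per row. We use this to squeeze much of the mass near pairs of lines that meet at any prescribed angle. There are then too many disjoint heavy sets.

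Let $\delta=c_0r_n$ and $\eps=c_0\delta$. It suffices to show that, for small $c_0=c_0(k,b)$ and large $p$, no $\pi$ satisfies
\begin{equation}\label{eq:hyp}
\PP_0\{\|\Psi-\Psi_0\|_\infty\le\eps\}\ge e^{-n\eps^2}\qquad\text{for all }\theta_0\in\Theta(b).
\end{equation}
Assume \eqref{eq:hyp}. We also write $\pi$ for the marginal law of $\lambda_j$.

\subsection{Transporting Prior Mass}

Let $\Ball(x,r)$ be the closed ball, let $S^\eta$ be the closed $\eta$-neighborhood of $S$, and put $a=1/(50k)$. Call a matrix \emph{$R$-bounded} if it and its inverse have norm at most $R$. An \emph{$R$-frame} is a list of compact sets $S_i\subset X\Ball(e_i,a)$, $i\le k$, with $X$ an $R$-bounded matrix. A \emph{count vector} is an integer vector with $q_1\ge\dots\ge q_k\ge p/(2k^2)$ and $\sum_iq_i=p$.

\begin{lemma}\label{lem:tr}
Fix $R,\eta>0$. Suppose that $b$ is large in terms of $(k,R)$, and that $c_0$ and $1/p$ are small in terms of $(k,R,\eta,b)$. Under \eqref{eq:hyp}, for every $R$-frame, $R$-bounded $B$ and count vector $q$, there is $O\in O(k)$ with
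\[
\sum_iq_i\log\pi\{(OBS_i)^\eta\}\ge\sum_iq_i\log\pi(S_i)-p.
\]
\end{lemma}

\begin{proof}
By polar decomposition we may take $B$ positive definite. Choose an integer $N\le C/\delta$ with $\|B^{1/N}-I\|\le\delta$. Assign $q_i$ rows to group $i$. For $0\le l\le N$, let $\mathcal A_l$ be the compact set of parameters with all $\sigma_j\in[1/b,b]$ such that, for some $O\in O(k)$,
\[
\lambda_j\in OB^{l/N}\big(S_{i(j)}^{\,lC_2\eps}\big)\qquad\text{for all }j.
\]
The total enlargement is $NC_2\eps=O(c_0)$, so all these sets lie in $\Theta(b)$.

For $\theta\in\mathcal A_l$ with $l<N$, select such an $O$ measurably and put $H_\theta=OB^{1/N}O^\T$. Then $H_\theta\theta\in\mathcal A_{l+1}$. If $C_2$ is large, Lemma \ref{lem:id} shows that $\mathcal A_{l+1}$ contains every parameter in the support of $\Pi$ whose covariance is within $\eps$ of $\Psi(H_\theta\theta)$ in max-norm. Now use \eqref{eq:hyp}, the Cauchy--Schwarz inequality, Lemma \ref{lem:chi}, and the identity $\int E_\theta\Pi(\cdot\mid Y)\,d\Pi=\Pi(\cdot)$. They give
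\[
e^{-n\eps^2}\Pi(\mathcal A_l)\le\int_{\mathcal A_l}E_{H_\theta\theta}\Pi(\mathcal A_{l+1}\mid Y)\,d\Pi
\le\big\{e^{3kn\delta^2}\Pi(\mathcal A_l)\,\Pi(\mathcal A_{l+1})\big\}^{1/2}.
\]
Iterating, $\Pi(\mathcal A_N)\ge e^{-Cn\delta}\Pi(\mathcal A_0)\ge e^{-p/2}\prod_i\pi(S_i)^{q_i}$. Finally, $\mathcal A_N$ is covered by the sets $\{\lambda_j\in(OBS_{i(j)})^\eta\text{ for all }j\}$ as $O$ runs over a finite net whose size depends only on $(k,R,\eta)$. For large $p$ that size is at most $e^{p/2}$.
\end{proof}

\subsection{The Contradiction}

Let $D$ be a large constant. All frames and matrices below are $R$-bounded for some $R=R(k,D)$, and $\eta=\eta(k,D)\le D^{-2}$ is taken small enough. \emph{The constants $c,C$ in this subsection depend only on $k$.} We will show that $D\le C$. Choosing $D$ larger, then $R$ and $\eta$, and then $b_k$ and $c_0$, completes the proof.

\emph{Step 1: greedy frames.} Let $\Sh=\{x:1/2\le\|x\|\le2\}$. Fix $r=r(k)>0$ such that $\Ball(x_i,r)\subset X\Ball(e_i,a/2)$ whenever $X$ has columns $x_i\in\Sh$ and $|\det X|\ge a^k/(4k)$.

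For each scale $s\in\{1,1/D\}$, choose $x_1^s,\dots,x_k^s$ in turn. The point $x_i^s$ maximizes $\pi\{s\Ball(x,r)\}$ over all $x\in\Sh$ at distance at least $a$ from $F^s_{i-1}=\mathrm{span}(x_1^s,\dots,x_{i-1}^s)$. The maxima exist by upper semicontinuity. Denote them by $m_1(s)\ge\dots\ge m_k(s)$, and write $m_i=m_i(1)$. The matrix $X^s$ with columns $x_i^s$ has $|\det X^s|\ge a^k$. We call the balls $s\Ball(x_i^s,r)$ the greedy frame at scale $s$.

Covering by balls gives
\begin{equation}\label{eq:F1}
\pi\{x\in s\Sh:\ \mathrm{dist}(x,F_{i-1}^s)\ge as\}\le Cm_i(s).
\end{equation}
Among any $i$ orthonormal vectors, one is at distance at least $k^{-1/2}$ from $F^s_{i-1}$. Hence, for every $O\in O(k)$,
\begin{equation}\label{eq:F2}
\text{the $i$th largest of the masses }\pi\{sO\Ball(e_l,2a)\},\ l\le k,\text{ is at most }Cm_i(s).
\end{equation}
Apply \eqref{eq:hyp} and Lemma \ref{lem:id} to a parameter whose loadings are divided nearly evenly among $se_1,\dots,se_k$. This shows that all $k$ masses in \eqref{eq:F2} are positive for some $O$. Thus $m_k(s)>0$.

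\emph{Step 2: the masses are preserved one by one.} Let $X$ be as in the choice of $r$. Suppose that $S_i\subset sX\Ball(e_i,a/2)$ and $\pi(S_i)\ge cm_i(s)$ for all $i$. We claim that, for each matrix $B$ used below, there is $O\in O(k)$ with
\begin{equation}\label{eq:each}
\pi\{(OBS_i)^\eta\}\ge c'm_i(s)\qquad\text{for every }i,
\end{equation}
where $c'$ depends only on $c$ and $k$.

Take a count vector $q$ with $q_i-q_{i+1}\ge p/k^2$ for all $i$, where $q_{k+1}=0$. One exists for large $p$. Let $O$ be given by Lemma \ref{lem:tr}, and put $S_i'=(OBS_i)^\eta$ and $d_i=\log\{\pi(S_i')/m_i(s)\}$. Then $\sum_iq_id_i\ge-Cp$.

The sets $S_i'$ form a frame with matrix $sOBX$. Transport them by $(OBX)^{-1}$, using any count vector $q'$. The resulting sets lie in a common rotation of the balls $s\Ball(e_i,2a)$. Lemma \ref{lem:tr}, \eqref{eq:F2} and the rearrangement inequality give $\sum_iq_i'd_i\le Cp$. The choice $q'=q+\lfloor p/(2k^2)\rfloor(e_l-e_i)$ yields $d_l-d_i\le C$ for all $i,l$. Together with $\sum_iq_id_i\ge-Cp$, this proves \eqref{eq:each}.

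Apply \eqref{eq:each} to the greedy frame at scale $1/D$ with $B=D(X^{1/D})^{-1}$, and then use \eqref{eq:F2} at scale $1$. We obtain
\begin{equation}\label{eq:scale}
m_i(1/D)\le Cm_i.
\end{equation}

\emph{Step 3: a thin heavy set.} Apply \eqref{eq:each} to the greedy frame at scale $1$ with $B=\diag(1,D^{-2},\dots,D^{-2})(X^1)^{-1}$. The image of the first set has mass at least $cm_1$ and lies within $2D^{-2}$ of a short radial segment in $\Sh$. Cover it by at most $C$ balls of radius $r$ centered on that segment. This gives $x'\in\Sh$ and a compact set $S_1\subset\Ball(x',r)$, within $2D^{-2}$ of the line $\R x'$, with $\pi(S_1)\ge cm_1$.

In the basis $x_1^1,\dots,x_k^1$, some coordinate of $x'$ has absolute value at least $1/(4k)$. Delete that basis vector, and let $X$ have as columns $x'$ followed by the remaining vectors in their original order. Then $|\det X|\ge a^k/(4k)$. For $i\ge2$, let $S_i$ be the ball of radius $r$ about the $i$th column. Then $\pi(S_i)\ge m_i$.

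\emph{Step 4: too many angles.} For $\alpha\in[1/2,1]$, let $u_\alpha=e_1\cos\alpha+e_2\sin\alpha$ and
\[
B_\alpha=[\,e_1/D,\ u_\alpha,\ e_3/D,\dots,e_k/D\,]\,X^{-1}.
\]
Points of $(B_\alpha S_1)^\eta$ have the form $te_1/D+O(D^{-2})$, and points of $(B_\alpha S_2)^\eta$ have the form $t'u_\alpha+O(D^{-1})$, with $t,t'\in[1-a,1+a]$. Let $\angle(x,y)$ be the angle between the lines $\R x$ and $\R y$. By \eqref{eq:each}, for large $D$ and every such $\alpha$,
\begin{equation}\label{eq:ang}
(\pi\otimes\pi)\{(x,y)\in D^{-1}\Sh\times\Sh:\ |\angle(x,y)-\alpha|\le C/D\}\ge cm_1m_2.
\end{equation}

Now consider the pairs in $D^{-1}\Sh\times\Sh$ with $x$ within $a/D$ of the line $F_1^{1/D}$ and $y$ within $a$ of the line $F_1^1$. Their angles lie in an interval $J$ of length at most $4\arcsin(2a)<1/10$. By \eqref{eq:F1} and \eqref{eq:scale}, all other pairs have total mass at most $Cm_1m_2$. But $[1/2,1]\setminus J$ contains at least $cD$ disjoint intervals of the form appearing in \eqref{eq:ang}. Hence $cDm_1m_2\le Cm_1m_2$, and $D\le C$. \qed

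\section{Proofs of Theorems \ref{thm:up} and \ref{thm:uq}}\label{pf:up}

\subsection{Proof Strategy}

FABLE and the exact posterior both regress $Y$ on a matrix $\widehat M$ with $\widehat M^\T\widehat M=nI$ that is nearly a linear combination of the columns of $Y$. Lemma \ref{lem:score} shows that the regression coefficients are then accurate. The one additional ingredient of the exact posterior is the matrix $G$ in \eqref{eq:G}.

Write $Y=M_0\Lambda_0^\T+E$ for the true decomposition, and let $P_0$ project onto the columns of $M_0$. Put $x_j=\widehat M^\T Y_j/n$ and $\hat s_j^2=\|Y_j\|^2/n-\|x_j\|^2$. By chi-square concentration,
\begin{equation}\label{eq:diag}
\max_j\big|\|Y_j\|^2/n-\Psi_{0,jj}\big|=O_P(\sqrt{\log p/n}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:up}(a)}

Here $\widehat M=\sqrt n\,U$. Let $D$ hold the $k$ leading singular values of $Y$. Weyl's inequality gives $\|D^{-2}\|=O_P(1/(np))$. We have $\widehat M=YV$, where the $j$th row of $V$ is $nx_j^\T D^{-2}$. These rows are uniformly $O_P(1/p)$ by \eqref{eq:diag}, so Lemma \ref{lem:score}(a) applies. It implies that $V=(\Lambda_0/p)J+o_P(p^{-1/2})$ with $J=O_P(1)$, so Lemma \ref{lem:score}(b) applies too.

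By \eqref{eq:fable}, $\max_j|\sigma_j^2-\hat s_j^2|=O_P(\sqrt{\log p/n})$ and $\lambda_j=(n/n_\tau)x_j+\rho\sigma_j\zeta_j/\sqrt{n_\tau}$, with standard Gaussian $\zeta_j$. Thus the $\lambda_j$ satisfy the same three bounds as the $x_j$ in Lemma \ref{lem:score}(a). Both rates follow from these bounds, \eqref{eq:diag} and $\|\Psi_0\|\asymp p$. \qed

\subsection{Proof of Theorem \ref{thm:up}(b) and (c)}

Draw $(M,\theta)$ from the joint posterior. Use the coordinates $(U,G,\Xi,\Sigma)$ of \eqref{eq:G}, let $\xi_j$ be the rows of $\Xi$, and put $\widehat M=\sqrt n\,U$. For $\Pi_{\rm col}$ we use the equivalent form $\lambda_j\mid\Gamma\sim N_k(0,\Gamma)$, which gives the same prior for $(L,\Sigma)$.

\emph{Step 1: consistency for the signal.} Let $\Delta=M\Lambda^\T-M_0\Lambda_0^\T$. The matrix $\Delta\Sigma^{-1}$ has rank at most $2k$, and $\sum_j|\|E_j\|^2-n\sigma_{0j}^2|=o_P(np)$. Hence the log-likelihood ratio of $(M,\theta)$ to $(M_0,\theta_0)$ is at most
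\[
o_P(np)+C\|E\|\|\Delta\|_F-c\|\Delta\|_F^2,
\]
uniformly on the support of the prior. Here $\|E\|^2=O_P(n+p)=o_P(np)$.

For fixed small $\omega>0$, consider the set where $\|M-M_0\|_F\le\omega\sqrt n$ and $\max_j\|\theta_j-\theta_{0j}\|\le\omega$. With probability tending to one, it has prior mass at least $e^{-C_\omega(n+p)}$, and the log-likelihood ratio on it is at least $-C\omega np$. Since $\omega$ is arbitrary, Bayes' rule gives $\|\Delta\|_F^2=o_P(np)$.

It follows that the singular values of $\Xi$ are within $o_P(\sqrt p)$ of those of $\Lambda_0$, and that $\|UU^\T-P_0\|=o_P(1)$. Using \eqref{eq:diag} and $\max_j\|P_0E_j\|=O_P(\sqrt{\log p})$, we get
\[
\max_j\big|\|x_j\|-\|\lambda_{0j}\|\big|+\max_j|\hat s_j-\sigma_{0j}|=o_P(1).
\]
We work from now on where these errors are small. The likelihood of column $j$ is proportional to
\[
f_j(\xi,\sigma)=\sigma^{-n}\exp\{-n(\hat s_j^2+\|\xi-x_j\|^2)/(2\sigma^2)\}.
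\]

\emph{Step 2: the law of $G$.} Under $\Pi_{\rm col}$, integrating out $\Gamma$ gives $q(\Lambda)\propto\det(\Lambda^\T\Lambda)^{-p/2}\psi(\Lambda)$. Here $\psi(\Lambda)$ is the probability that a $\mathrm{Wishart}_k(p,(\Lambda^\T\Lambda)^{-1})$ matrix has all eigenvalues in $[1/(4kb^2),4kb^2]$. So \eqref{eq:G} is proportional to $w_n(G)\psi(\Xi G^{-1/2})$. The second factor is at most one, and by Step 1 it tends to one uniformly on $\|G-I\|\le1/2$.

Under $\Pi_{\log}$, the density of $G$ given $(U,Y)$ is proportional to $w_n(G)\prod_jI_j(G)$, where
\[
I_j(G)=\int_{1/b}^b\int_{\sqrt G/(4b)\le|\xi|\le4b\sqrt G}f_j(\xi,\sigma)\,\frac{d\xi}{|\xi|}\,d\sigma.
\]
Let $I_j^*$ be the same integral with inner range $|\xi-x_j|\le1/(4b)$. Integrating within $1/n$ of the maximizer of $f_j$ on $\R\times[1/b,b]$ gives $I_j^*\ge cn^{-2}\max f_j$. Outside that inner range, $f_j\le e^{-cn}\max f_j$. The $d\xi/|\xi|$-measure of the range in $I_j(G)$ does not depend on $G$. Thus $I_j(G)\le(1+e^{-cn})I_j^*$ for all $G$ and large $n$, while $I_j(G)\ge I_j^*$ for $|G-1|\le1/2$. Also $pe^{-cn}\to0$.

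For both priors, therefore,
\begin{equation}\label{eq:tv}
\text{the law of $G$ given $(U,Y)$ is within $o_P(1)$ of $w_n$ in total variation,}
\end{equation}
and so $\|G-I\|=O_P(n^{-1/2})$.

Under $\Pi_{\rm iid}$, \eqref{eq:G} is proportional to $w_{n-p}(G)\exp[\tr\{(I-G^{-1})\Xi^\T\Xi\}/2]$. The exponential is at most $e^{Cp\|G-I\|}$, because $I-G^{-1}\preceq G-I$. It is at least $e^{-Cp\|G-I\|}$ when $\|G-I\|\le1/2$. Under $w_{n-p}$, the event $\|G-I\|>s$ has probability at most $Ce^{-cn\min(s,s^2)}$ for $s\ge Cp/n$. The normalizing constant is thus at least $e^{-Cp^2/n}/2$. Since $p=o(n)$, integrating the tail bound gives $\|G-I\|=O_P(p/n)$.

\emph{Step 3: the rows.} Condition on $(U,G,Y)$, and on $\Gamma$ if present, with $\|G-I\|\le1/2$. The pairs $(\xi_j,\sigma_j)$ are independent. The prior density of $\xi_j$ is bounded above, and near $x_j$ it is Lipschitz and bounded below. Hence, given $\sigma_j$, the density of
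\[
\zeta_j=\sqrt n(\xi_j-x_j)/\sigma_j
\]
is at most a constant times the standard Gaussian density, and converges to it in $L^1$.

The density of $\sigma_j$ is within constant factors of the one proportional to $\sigma^{-n}e^{-n\hat s_j^2/(2\sigma^2)}$ on $[1/b,b]$. Let $\bar s_j$ be the point of this interval nearest to $\hat s_j$. Strong convexity of $\log\sigma+\hat s_j^2/(2\sigma^2)$ in $\log\sigma$ bounds the probability of $|\sigma_j-\bar s_j|>s$ by $Cne^{-cns^2}$. Consequently
\begin{equation}\label{eq:rows}
\sum_j\|\xi_j-x_j\|^2=O_P(p/n),\qquad\max_j\{\|\xi_j-x_j\|+|\sigma_j-\bar s_j|\}=O_P(\sqrt{\log p/n}).
\end{equation}

\emph{Step 4: the factors.} Let $\Omega=(I+\Lambda^\T\Sigma^{-1}\Lambda)^{-1}$. The full conditional of $M$ shows that
\[
M=Y\Sigma^{-1}\Lambda\Omega+Z_*\Omega^{1/2},
\]
where $Z_*$ is standard Gaussian and independent of $(M_0,E,\theta)$. By Steps 1--3, $\|\Omega\|=O_P(1/p)$ and $\max_j\|\lambda_j\|=O_P(1)$. So Lemma \ref{lem:score}(a) applies to $\widehat M=MG^{-1/2}$, with $V=\Sigma^{-1}\Lambda\Omega G^{-1/2}$.

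Combine that lemma with \eqref{eq:diag}, \eqref{eq:rows}, the identity $L=\Xi G^{-1}\Xi^\T$ and the bounds on $\|G-I\|$. This gives both rates. It also gives $V=(\Sigma_0^{-1}\Lambda_0/p)J+o_P(p^{-1/2})$ with $J=O_P(1)$, so Lemma \ref{lem:score}(b) applies as well. \qed

\subsection{Proof of Theorem \ref{thm:uq}}

For part (a), the proof of Theorem \ref{thm:up}(a) shows that a FABLE draw has $(\Psi-\Psi_0)_{\mathcal I\mathcal J}=O_P(n^{-1/2})$. Since $\sqrt n\,r_n\to\infty$, the event in Theorem \ref{thm:reg}(b) has FABLE probability tending to one and exact posterior probability tending to zero.

For part (b), Lemma \ref{lem:score}(b) applies both to FABLE and to the exact posterior. The coefficients of the latter therefore satisfy $x_u^\T x_v=T_{uv}+o_P(n^{-1/2})$. Expanding $\Psi_{uv}=\xi_u^\T G^{-1}\xi_v$ gives
\[
\sqrt n(\Psi_{uv}-T_{uv})=\sigma_{0u}x_v^\T\zeta_u+\sigma_{0v}x_u^\T\zeta_v-x_u^\T\sqrt n(G-I)x_v+o_P(1).
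\]
Condition on $(U,Y)$. By \eqref{eq:tv}, Step 3 and the central limit theorem for $w_n$, the three terms are asymptotically independent centered Gaussians. Their variances are $\sigma_{0u}^2\|x_v\|^2$, $\sigma_{0v}^2\|x_u\|^2$ and $\|x_u\|^2\|x_v\|^2+(x_u^\T x_v)^2$. The sum of these is $\mathcal S_{0,uv}^2+o_P(1)$, and $\mathcal S_{0,uv}$ is bounded away from zero and infinity. Averaging over $U$ completes the proof. \qed

\section{Related Lemmas}\label{pf:lem}

We use the following standard bound \citep[Corollary 5.35]{versh}. The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are all within $\sqrt{n_2}+s$ of $\sqrt{n_1}$ with probability at least $1-2e^{-s^2/2}$.

\begin{lemma}\label{lem:chi}
Let $p_\theta$ be the density of $Y$. If $\|H-I\|\le\delta\le1/10$, then $\int p_{H\theta}^2/p_\theta\le e^{3kn\delta^2}$.
\end{lemma}

\begin{proof}
The law $p_{H\theta}$ arises from \eqref{eq:model} with parameter $\theta$ by giving the rows of $M$ covariance $H^\T H$. Let $1+\gamma_i$ be its eigenvalues, so that $|\gamma_i|\le2.1\delta$. By data processing, the integral is at most the corresponding integral for the two laws of $M$. That integral equals $\prod_{i\le k}(1-\gamma_i^2)^{-n/2}\le e^{3kn\delta^2}$.
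\end{proof}

\begin{lemma}\label{lem:orbit}
Let $\Pi$ be any proper prior. Under $\PP$, draw $\theta\sim\Pi$, generate $Y$ by \eqref{eq:model}, and draw $\theta'\sim\Pi(\cdot\mid Y)$. Put
\[
\Delta_j(A)^2=\|\lambda_j-A\lambda_j'\|^2+(\sigma_j-\sigma_j')^2.
\]
For each $\kappa\ge1$ there is $C_1=C_1(k,\kappa)$ such that, for $p\ge C_1$, the event
\[
\mathcal E=\Big\{\sum_j\min(\Delta_j(A)^2,1)\le C_1p/n\ \text{ for some }A\in\R^{k\times k}\Big\}
\]
satisfies $\PP\{\theta\in\Theta(2),\ s_k(M)\ge\sqrt n/2,\ \mathcal E^c\}\le C_1e^{-\kappa p}$.
\end{lemma}

\begin{proof}
Extend $\theta'$ to a draw $(\theta',M',Z')$ from the law of $(\theta,M,Z)$ given $Y$. The two triples have the same law, and both satisfy \eqref{eq:model} with the same $Y$. The function $Z\mapsto\{\sum_j(\|Z_j\|-\sqrt n)^2\}^{1/2}$ is $1$-Lipschitz with second moment at most $2p$. By Gaussian concentration, outside an event of probability $Ce^{-\kappa p}$, both $Z$ and $Z'$ satisfy
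\begin{equation}\label{eq:good}
\|Z\|^2\le C(n+p),\qquad\sum_j(\|Z_j\|-\sqrt n)^2\le Cp.
\end{equation}
Let $c_3>0$ be a small constant, determined in Case 1.

\emph{Case 1: $p\le c_3n$.} Put $S=Y^\T Y/n$ and $\omega=C\sqrt{p/n}$, and choose $c_3$ so that $\omega\le1/3$. Outside a further event of probability $Ce^{-\kappa p}$, both triples satisfy
\[
\|\Psi^{-1/2}S\Psi^{-1/2}-I\|\le\omega,\qquad\|Z^\T Z/n-I\|\le\omega.
\]
Then $\Psi/2\preceq\Psi'\preceq2\Psi$ and $\|\Psi^{-1/2}(\Psi'-\Psi)\Psi^{-1/2}\|\le3\omega$. In particular, the $\lambda_j'$ and $\sigma_j'$ are bounded, and $s_k(\Lambda')^2\ge cp-C$.

Let $Q$ and $Q'$ project onto the orthogonal complements of the column spaces of $\Lambda$ and $\Lambda'$. All entries of $I-Q$ and $I-Q'$ are $O(1/p)$. The product of either projection with $\Psi^{1/2}$ or $\Psi'^{1/2}$ has bounded norm.

The matrices $Q(S-\Psi)Q'$ and $\Sigma^{1/2}(Z^\T Z/n-I)\Sigma^{1/2}$ therefore both have norm at most $C\omega$. Their difference has rank at most $4k$, so its Frobenius norm is at most $C\omega$. By \eqref{eq:good}, the diagonal of the second matrix has Euclidean norm at most $C\omega$, and hence so does the diagonal of the first. The same argument applies to $Q(S-\Psi')Q'$.

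Subtracting shows that the diagonal of $Q(\Sigma'-\Sigma)Q'$ has norm at most $C\omega$. It differs from the diagonal of $\Sigma'-\Sigma$ by at most $C\|\Sigma'-\Sigma\|_F/p$ in Euclidean norm. Thus $\|\Sigma'-\Sigma\|_F\le C\omega$. Next,
\[
Q'\Lambda\Lambda^\T=Q'(\Psi-\Psi')+Q'(\Sigma'-\Sigma)
\]
has norm at most $C\omega\sqrt p$, which gives $\|Q'\Lambda\|_F\le C\omega$. Since $\Lambda-Q'\Lambda=\Lambda'A^\T$ for some $A$, the event $\mathcal E$ holds.

\emph{Case 2: $p>c_3n$.} Let $P$ project onto the span of the columns of $M$ and $M'$. Define $\tau_j\ge0$ by
\[
n\tau_j^2=(\|Z_j\|-\sqrt n)^2+(\|Z_j'\|-\sqrt n)^2+\|PZ_j\|^2+\|PZ_j'\|^2.
\]
As $P$ has rank at most $2k$, \eqref{eq:good} gives $\sum_j\tau_j^2\le Cp/n$. The two representations of $Y_j$ yield
\[
\sigma_j(I-P)Z_j=\sigma_j'(I-P)Z_j',\qquad M\lambda_j-M'\lambda_j'=P(\sigma_j'Z_j'-\sigma_jZ_j).
\]
If $\tau_j\le1/4$, taking norms in the first identity gives $|\sigma_j-\sigma_j'|\le C\tau_j$. With $A=(M^\T M)^{-1}M^\T M'$, the second then gives $\|\lambda_j-A\lambda_j'\|\le C\tau_j$. Hence $\min(\Delta_j(A)^2,1)\le C\tau_j^2$ for every $j$, and $\mathcal E$ holds.
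\end{proof}

The next lemma is a quantitative form of the identification argument of \citet{ar}.

\begin{lemma}\label{lem:id}
There are $c,C>0$, depending on $k$ and $b$, with the following property. If $\theta\in\Theta(b)$, $p\ge C$ and $\|\Psi(\theta')-\Psi(\theta)\|_\infty\le\eps\le c$, then $\max_j\|\lambda_j'-O\lambda_j\|\le C\eps$ for some $O\in O(k)$.
\end{lemma}

\begin{proof}
The bound $\det(\Lambda^\T\Lambda)\ge cp^k$ survives the deletion of $2k$ rows. By the Cauchy--Binet formula, there are three disjoint sets of $k$ rows whose loadings, taken as columns, form matrices $X_1,X_2,X_3$ with bounded inverses. Define $X_l'$ likewise from $\theta'$.

The $\lambda_j'$ are bounded, since $\|\lambda_j'\|^2\le\Psi_{jj}(\theta')$. Thus $X_1'^\T X_2'=X_1^\T X_2+O(\eps)$ shows that $X_1'$ has a bounded inverse. Put $A=(X_1'^\T)^{-1}X_1^\T$. For $j$ outside the first set, we get $\lambda_j'=A\lambda_j+O(\eps)$. Comparing $X_2'^\T X_3'$ with $X_2^\T X_3$ then gives $A^\T A=I+O(\eps)$. For $j$ in the first set, comparing $X_2'^\T\lambda_j'$ with $X_2^\T\lambda_j$ gives $A^\T\lambda_j'=\lambda_j+O(\eps)$. Take $O=\pol(A)$.
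\end{proof}

\begin{lemma}\label{lem:score}
Let Assumption \ref{as:dim} hold and $\theta_0\in\Theta(b)$. Suppose that $\widehat M=YV+Z_*K$ and $\widehat M^\T\widehat M=nI$, where $Z_*\in\R^{n\times k}$ is standard Gaussian and independent of $(M_0,E)$. Here $V$ and $K$ are arbitrary random matrices such that the rows of $V$ are uniformly $O_P(1/p)$ and $\|K\|=O_P(p^{-1/2})$. Put $x_j=\widehat M^\T Y_j/n$.
\begin{enumerate}
\item[(a)] For some random $O\in O(k)$, the errors $d_j=\|x_j-O\lambda_{0j}\|$ satisfy
\[
\sum_jd_j^2=O_P(p/n),\qquad\max_jd_j=O_P(\sqrt{\log p/n}),
\]
and $d_j=O_P(n^{-1/2})$ along any non-random sequence of indices.
\item[(b)] Suppose also that $V=V_0J+o_P(p^{-1/2})$ in spectral norm, where $V_0$ is non-random, $\|V_0\|=O(p^{-1/2})$ and $J=O_P(1)$. Then $x_u^\T x_v=Y_u^\T P_0Y_v/n+o_P(n^{-1/2})$ for fixed $u,v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\widehat M=M_0H+N$, with $H=\Lambda_0^\T V=O_P(1)$ and $N=EV+Z_*K$. We have $\|V\|=O_P(p^{-1/2})$, $\|E\|^2=O_P(n+p)$ and $\|M_0^\T E\|=O_P(\sqrt{np})$. Therefore
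\[
\|N\|^2=O_P(1+n/p)=o_P(\sqrt n),\qquad\|M_0^\T N\|=O_P(\sqrt n).
\]
The normalization of $\widehat M$ gives $H^\T H=I+O_P(n^{-1/2})$. Hence $\widehat M^\T M_0/n=O+O_P(n^{-1/2})$, with $O=\pol(H^\T)$. Moreover, $\|\widehat M^\T E_j\|\le O_P(1)R_j$ uniformly in $j$, where
\[
R_j=\|M_0^\T E_j\|+\|Z_*^\T E_j\|+\frac1p\sum_l|E_l^\T E_j|.
\]
The second moment of $R_j$ is at most $C(n+n^2/p^2)\le Cn$, and Gaussian tail bounds give $\max_jR_j=O_P(\sqrt{n\log p})$. This proves (a).

For (b), fix $j$ and let $E^{(j)}$ be $E$ with its $j$th column set to zero. Column $j$ contributes $O_P(n/p)$ to $V^\T E^\T E_j$. By independence,
\[
\|V_0^\T E^{(j)\T}E_j\|=O_P(\sqrt{n/p}),\quad\|E^{(j)\T}E_j\|=O_P(\sqrt{np}),\quad\|Z_*^\T E_j\|=O_P(\sqrt n).
\]
Thus $N^\T E_j=o_P(\sqrt n)$. Since $\|P_0E_j\|=O_P(1)$, the same holds with $N_\perp=(I-P_0)N$ in place of $N$.

Let $F=P_0\widehat M$. Then $F^\T F=nI-N_\perp^\T N_\perp=nI+o_P(\sqrt n)$, so $FF^\T=nP_0+o_P(\sqrt n)$. Finally, $nx_j=F^\T Y_j+N_\perp^\T E_j=F^\T Y_j+o_P(\sqrt n)$. Taking the inner product of these expansions for $j=u$ and $j=v$ proves (b).
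\end{proof}

\end{document}
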